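# Cancelling the Mixture: A Short Proof of the Sequential PCE Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem underlying Deep Adaptive Design (Foster et al., 2021): the sequential prior contrastive estimation (sPCE) bound increases to the total expected information gain at rate $\mathcal O(L^{-1})$ in the number $L$ of contrastive samples. Earlier proofs treat the lower bound, monotonicity and convergence separately. We obtain all three by applying $1-1/x\le\log x\le x-1$ to one ratio of likelihood mixtures. This leaves two first moments, and each takes one line to handle. No auxiliary distribution, subsampling argument, variance calculation or limit theorem is needed. As complements, we show that convergence needs no assumptions, determine exactly when the rate holds, and treat the matching upper bound in the same way.

## 1 Introduction

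Experiments are expensive, so it matters which ones are run. Bayesian optimal experimental design ranks the candidates by their *expected information gain* (EIG) about an unknown parameter (Lindley, 1956). In Deep Adaptive Design, Foster et al. (2021) apply this criterion to a *policy* that chooses each design from the data collected so far.

The EIG of a policy involves an intractable marginal likelihood. Foster et al. replace it by an average $m_L$ of $L+1$ likelihoods, one of which belongs to the parameter that generated the data. Their main guarantee, their Theorem 2, says that the resulting objective $\mathcal L_L$ is a lower bound on the EIG, increases with $L$, and converges at rate $\mathcal O(L^{-1})$. Its proof has four separate parts, two of which construct new distributions on tuples of parameters.

We show that one comparison is enough. Write $m_\infty$ for the true marginal and $\mathcal L_\infty$ for the EIG. For finite $L$ and $L\le M\le\infty$, the argument is the chain

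$$
0\;\le\;1-\mathbb E\Big[\frac{m_M}{m_L}\Big]\;\le\;\mathcal L_M-\mathcal L_L\;\le\;\mathbb E\Big[\frac{m_L}{m_M}\Big]-1 .
$$

The first inequality holds because $m_L$ cancels against the density of the data. The other two are $\log x\le x-1$. At $M=\infty$, linearity of expectation shows that the right-hand side is a constant divided by $L+1$.

The ingredients are familiar, and §5 traces their sources. Our contribution is an arrangement in which the remaining steps of the earlier proofs become unnecessary. Lemma 1 and Theorem 2 prove the full theorem and do not depend on the later results.

## 2 Background

Let $p(\theta)$ be a prior. Let $p(y|\theta,\xi)$ be a jointly measurable, finite-valued likelihood with respect to a $\sigma$-finite measure $dy$. A measurable policy $\pi$ chooses $\xi_t=\pi(h_{t-1})$ from the history $h_{t-1}=(\xi_s,y_s)_{s<t}$. The outcomes therefore determine the history, and

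$$
p(h_T|\theta,\pi)=\prod_{t=1}^T p(y_t|\theta,\xi_t),\qquad p(h_T|\pi)=\mathbb E_{p(\theta)}[p(h_T|\theta,\pi)]
$$

are probability densities with respect to $dh=dy_1\cdots dy_T$.

Draw $\theta_0,\theta_1,\dots$ independently from the prior, and generate $h_T$ from $\theta_0$. We write $\mathbb E$ for expectation over all these variables and $\mathbb E_\theta$ for expectation over the parameters alone. Define the probability densities

$$
p_\ell(h)=p(h|\theta_\ell,\pi),\qquad m_L(h)=\frac1{L+1}\sum_{\ell=0}^Lp_\ell(h),\qquad m_\infty(h)=p(h|\pi).
$$

Inside $\mathbb E$ they are evaluated at $h_T$, so that $\mathbb E[F]=\mathbb E_\theta\int p_0F\,dh$.

### 2.1 Total information and its contrastive bound

The total EIG and the sPCE bound are

$$
\mathcal I_T(\pi)=\mathbb E\Big[\log\frac{p_0}{m_\infty}\Big],\qquad \mathcal L_T(\pi,L)=\mathbb E\Big[\log\frac{p_0}{m_L}\Big].\tag{1}
$$

We abbreviate them to $\mathcal L_\infty$ and $\mathcal L_L$. The total EIG can also be defined as the expected sum of the one-step EIGs. Appendix A checks that the two definitions agree and that the expectations exist.

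### 2.2 The conventional proof

Foster et al. (2021) assume that there are constants with

$$
0<\kappa_1\le\frac{p(h_T|\theta,\pi)}{p(h_T|\pi)}\le\kappa_2<\infty\qquad\text{for all }\theta,h_T.\tag{2}
$$

For the lower bound, they fix the history and use Bayes' rule to pass to posteriors. They then build a mixture distribution on $\theta_{0:L}$, check its normalization, and identify the gap as an expected Kullback–Leibler (KL) divergence. For monotonicity, they repeat the construction with two mixtures. The limit comes from the strong law of large numbers and bounded convergence, and a fourth calculation gives the rate.

## 3 Rethinking the Contrastive Denominator

With the history fixed, $m_L$ is a Monte Carlo estimate of a number. With the *parameters* fixed, it is a probability density on histories. It is in fact the exact density of the data for an observer who is given $\theta_0,\dots,\theta_L$ in shuffled order.

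Any quantity that is symmetric in $\theta_{0:L}$ can be computed by this observer, so we may take its expectation as though the data came from $m_L$. If the quantity has $m_L$ in its denominator, the two factors cancel.

**Lemma 1 (Cancellation).** *For finite $L\ge0$ and $L\le M\le\infty$, we have $\mathbb E[m_M/m_L]\le1$.*

Appendix A contains the one-line proof. It uses only that $m_M$ is a density that is symmetric in $\theta_{0:L}$. This is true of a larger mixture and of the true marginal alike, which is why monotonicity and the lower bound need only one argument between them.

## 4 Contrastive Bounds by Cancellation

The rates below are governed by

$$
C=\mathbb E\Big[\frac{p_0}{m_\infty}\Big]-1\in[0,\infty],
$$

the $\chi^2$-information between the parameter and the history. Assumption (2) gives $C\le\kappa_2-1$.

### 4.1 The lower bound

**Theorem 2 (Sequential PCE).** *For every policy $\pi$ and all integers $0\le L\le M$,*

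$$
\mathcal L_T(\pi,L)\le\mathcal L_T(\pi,M)\le\mathcal I_T(\pi)\le\mathcal L_T(\pi,L)+\frac C{L+1}.\tag{3}
$$

*Hence $\mathcal L_T(\pi,L)\uparrow\mathcal I_T(\pi)$ at rate $\mathcal O(L^{-1})$ whenever $C<\infty$, and in particular under (2).*

The proof is in Appendix A. This is the whole of Theorem 2 of Foster et al. (2021), with the constant obtained in their proof.

### 4.2 Removing the assumptions

A footnote in the original proof indicates that (2) can be weakened for the purpose of convergence. The next result covers every such weakening, and shows that the hypothesis $C<\infty$ for the rate cannot be improved.

**Theorem 3 (Exact hypotheses).** *For every policy $\pi$:*

1. *$\mathcal L_T(\pi,L)\uparrow\mathcal I_T(\pi)$, even if the limit is infinite.*
2. *$\liminf_{L\to\infty}(L+1)\big(\mathcal I_T(\pi)-\mathcal L_T(\pi,L)\big)\ge C/2$.*

*Thus the gap is $\mathcal O(L^{-1})$ if and only if $C<\infty$.*

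This is also proved in Appendix A. It is the only result for which we use limit theorems.

### 4.3 The upper bound

Leaving $\theta_0$ out of the denominator gives the sequential nested Monte Carlo bound

$$
\mathcal U_T(\pi,L)=\mathbb E\Big[\log\frac{p_0}{u_L}\Big],\qquad u_L=\frac1L\sum_{\ell=1}^Lp_\ell .
$$

Foster et al. (2021, Theorem 4) analyse it using random subsets and a Taylor series. The two-sided estimate of the logarithm replaces both and gives an explicit constant (see Appendix A).

**Theorem 4 (Sequential NMC).** *Under (2), for all integers $1\le L\le M$,*

$$
\mathcal I_T(\pi)\le\mathcal U_T(\pi,M)\le\mathcal U_T(\pi,L)\le\mathcal I_T(\pi)+\frac C{\kappa_1L}.\tag{4}
$$

## 5 Related Work

The sPCE bound is InfoNCE (van den Oord et al., 2018) with the likelihood as critic. Poole et al. (2019) prove the lower bound using a symmetry calculation that is essentially the case $M=\infty$ of Lemma 1. Monotonicity is proved by Sobolev and Vetrov (2019) and Foster et al. (2020; 2021) through KL divergences on tuples of parameters. Those proofs also rest on symmetry, and the normalization of their auxiliary distributions is the counterpart of Lemma 1. The mixture construction and assumption (2) remain in use in recent extensions (Strouwen and Micluța-Câmpeanu, 2026). Our evaluation of the rate constant, equation (7), is that of Foster et al. (2021), and it already makes their appeal to the strong law dispensable.

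The shortest earlier route we know goes through the random mixture estimator of Rubenstein et al. (2019), who also integrate over observations. One first uses symmetry to identify the gap with $\mathbb E_\theta\,\mathrm{KL}(m_L\|m_\infty)$. Their Proposition 1 and Theorem 1 then give its sign, monotonicity and rate when $C<\infty$, so the sufficiency of this condition is not new. Their monotonicity step uses subsampling, as in Burda et al. (2016). Mattei and Frellsen (2022) trace the underlying inequality to Marshall and Proschan (1965). In our proof, the symmetry step with which that route begins already yields both the sign and monotonicity.

| | Foster et al. (2021) | Via Rubenstein et al. (2019) | This paper |
|---|---|---|---|
| Preparation | Bayes' rule, auxiliary mixtures | Symmetry, to write the gap as a KL divergence | Symmetry (Lemma 1) |
| Lower bound | Symmetry, Gibbs' inequality | Jensen's inequality | $\log x\le x-1$ |
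| Monotonicity | Two more mixtures, symmetry, Gibbs' inequality | Subsampling, Jensen's inequality | Same line as the lower bound |
| Limit and rate | Strong law, bounded convergence, $\log x\le x-1$ | $\mathrm{KL}\le\chi^2$, variance of a mean | $\log x\le x-1$ |

*Table 1. Steps in three proofs of the sequential PCE theorem.*

The same expected divergence is studied in information theory under the name soft covering. The conditional Jensen step in Theorem 3(1) is standard there (Hayashi, 2006; Hou and Kramer, 2013), and Yassaee (2019) proves monotonicity and converse bounds. Theorem 3(2) uses the second-order expansion familiar from importance weighted bounds (Domke and Sheldon, 2018).

## 6 Examples

We check the hypothesis of Theorem 2 on the three models of Foster et al. (2021), using the envelope integral of universal coding (Shtarkov, 1987). Suppose that $p(y|\theta,\xi)\le e(y,\xi)$ for a measurable $e$ with $\int e(y,\xi)\,dy\le K$ for every $\xi$. Integrating out $y_T,\dots,y_1$ in that order gives, for every policy,

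$$
1+C=\int_{\{m_\infty>0\}}\frac{\mathbb E_\theta[p_0^2]}{m_\infty}\,dh\le\int\prod_{t=1}^Te(y_t,\xi_t)\,dh\le K^T.
$$

**Location finding.** The log-observation is Gaussian with fixed standard deviation $\sigma$, and its mean lies in a fixed interval of some finite length $D$. Maximizing the density over that interval gives $K=1+D/(\sigma\sqrt{2\pi})$.

**Hyperbolic temporal discounting.** The outcome is binary, so $e=1$ gives $K=2$.

**Death process.** There are 51 outcomes, so $K=51$. Here (2) fails, because the likelihood of a history containing an infection tends to zero with the infection rate. Theorem 2 still applies.

## 7 Discussion

The proof is short for two reasons. Integrating over histories means that the required mixture is already in the objective and already normalized. Treating the EIG as the member $M=\infty$ of the family turns all the claims into one comparison.

**Limitations and Future Work.** We treat contrastive samples drawn from the prior, as the original theorem does. With proposals that depend on the history, the denominator need not be a density on histories, and the argument must be adapted. Sobolev and Vetrov (2019) and Foster et al. (2020) cover such proposals. The constants in §6 grow exponentially with $T$, so practical choices of $L$ call for finer estimates.

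**Conclusions.** The sequential PCE theorem follows from one symmetry, linearity of expectation, and $\log x\le x-1$.

## Appendix A: Proofs

We first make two routine checks on the definitions.

*The expectations exist.* Almost surely, $p_0$ and every $m_M$ are positive and finite at $h_T$. The negative part of $\log(p_0/m_M)$ is at most $m_M/p_0$, whose mean is $\mathbb E_\theta\int_{\{p_0>0\}}m_M\,dh\le1$. Also $p_0/m_L\le L+1$. So $\mathcal L_L$ is finite for finite $L$, and $\mathcal L_\infty\in(-\infty,\infty]$.

*The two definitions of total EIG agree.* Let $r_t=p(y_t|\theta_0,\xi_t)/p(y_t|h_{t-1},\xi_t)$. The EIG of step $t$ is by definition $\mathbb E[\log r_t\mid h_{t-1}]$. Each $\log r_t$ has integrable negative part, since $\mathbb E[1/r_t]\le1$ as above. Because $\prod_tr_t=p_0/m_\infty$, the expected sum of the one-step EIGs is the quantity $\mathcal I_T(\pi)$ in (1).

**Lemma 1 (Cancellation).** *For finite $L\ge0$ and $L\le M\le\infty$, we have $\mathbb E[m_M/m_L]\le1$.*

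*Proof.* Permuting $\theta_0,\dots,\theta_L$ changes neither the law of the parameters nor the functions $m_L$ and $m_M$. In the first integral below, we may therefore replace $p_0$ by any of $p_0,\dots,p_L$, and hence by their average $m_L$:

$$
\mathbb E\Big[\frac{m_M}{m_L}\Big]=\mathbb E_\theta\int_{\{m_L>0\}}p_0\,\frac{m_M}{m_L}\,dh=\mathbb E_\theta\int_{\{m_L>0\}}m_M\,dh\le1.\tag{5}
$$

∎

**Theorem 2 (Sequential PCE).** *The inequalities (3) hold for every policy and all integers $0\le L\le M$.*

*Proof.* Let $L$ be finite and $L\le M\le\infty$. By (1), $\mathcal L_M-\mathcal L_L=\mathbb E[\log(m_L/m_M)]$. So $1-1/x\le\log x\le x-1$ gives

$$
1-\mathbb E\Big[\frac{m_M}{m_L}\Big]\le\mathcal L_M-\mathcal L_L\le\mathbb E\Big[\frac{m_L}{m_M}\Big]-1.\tag{6}
$$

The left-hand side is nonnegative by Lemma 1, which proves the first two inequalities in (3). For the third, take $M=\infty$. If $\ell\ge1$, then $\theta_\ell$ is independent of $h_T$, so $\mathbb E[p_\ell/m_\infty]=1$. The right-hand side of (6) is therefore

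$$
\frac{(1+C)+L}{L+1}-1=\frac C{L+1}.\tag{7}
$$

∎

This completes the proof of the main theorem. The remaining proofs concern the two complements.

**Theorem 3 (Exact hypotheses).** *For every policy, (1) $\mathcal L_L\uparrow\mathcal L_\infty$, and (2) $\liminf_L(L+1)(\mathcal L_\infty-\mathcal L_L)\ge C/2$.*

*Proof.* Write $w_\ell=p_\ell/m_\infty$.

*Part 1.* Jensen's inequality conditional on $(\theta_0,h_T)$ gives

$$
\mathcal L_L=\mathbb E\Big[-\log\frac{m_L}{p_0}\Big]\ge\mathbb E\Big[-\log\frac{1+L/w_0}{L+1}\Big].
$$

The last integrand tends to $\log w_0$ and is bounded below by the integrable variable $\min(0,\log w_0)$. Fatou's lemma gives $\liminf_L\mathcal L_L\ge\mathcal L_\infty$. Together with (3), this proves the claim.

*Part 2.* We may assume $\mathcal L_\infty<\infty$, so that $\log(m_L/m_\infty)$ is integrable. Let $\mathbb E_0$ denote expectation with $h\sim m_\infty$ drawn independently of all the parameters. Put $n=L+1$, $A_n=\frac1n\sum_{\ell=0}^Lw_\ell$, and $\psi(x)=x\log x-x+1\ge0$, with $0\log0=0$. By symmetry and $\mathbb E_0[A_n]=1$,

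$$
\mathcal L_\infty-\mathcal L_L=\mathbb E_0[w_0\log A_n]=\mathbb E_0[A_n\log A_n]=\mathbb E_0[\psi(A_n)].
$$

For fixed $h$, the $w_\ell$ are i.i.d. with mean 1 and variance $v(h)\in[0,\infty]$, and $\mathbb E_0[v(h)]=C$. By Fatou's lemma in $h$, it suffices to show for fixed $h$ that

$$
\liminf_n\,n\,\mathbb E_\theta[\psi(A_n)]\ge v/2.\tag{8}
$$

Suppose $v<\infty$. Since $\psi(x)/(x-1)^2\to1/2$ as $x\to1$, the central limit theorem shows that $n\psi(A_n)$ converges in distribution to $vZ^2/2$, with $Z$ standard normal. Fatou's lemma for convergence in distribution gives (8).

Suppose $v=\infty$. For $c>0$, let $w'_\ell=\mathbb E_\theta[w_\ell\mid\min(w_\ell,c)]$. These variables are bounded and i.i.d. with mean 1, and their variance satisfies $v_c\ge\mathbb E_\theta[w_0^2\mathbf 1\{w_0<c\}]-1$. Their average is the conditional expectation of $A_n$ given all the $\min(w_\ell,c)$. By convexity of $\psi$ and the previous case, the left-hand side of (8) is at least $v_c/2$, which tends to infinity with $c$. ∎

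**Theorem 4 (Sequential NMC).** *Under assumption (2), the inequalities (4) hold for all integers $1\le L\le M$.*

*Proof.* Set $u_\infty=m_\infty$ and $\mathcal U_M=\mathbb E[\log(p_0/u_M)]$, so that $\mathcal U_\infty=\mathcal I_T(\pi)$. All ratios below are bounded, by (2). For finite $L$ and $L\le M\le\infty$, as in (6),

$$
1-\mathbb E\Big[\frac{u_L}{u_M}\Big]\le\mathcal U_L-\mathcal U_M\le\mathbb E\Big[\frac{u_M}{u_L}\Big]-1.
$$

We have $\mathbb E[p_\ell/u_M]=1$ for every integer $1\le\ell\le M$. For finite $M$, this is because these expectations are equal by symmetry and their average is 1. For $M=\infty$, it follows from the independence of $\theta_\ell$ and $h_T$. Hence the left-hand side is zero, which gives the first two inequalities in (4).

For the third, take $M=\infty$ and put $B=u_L/m_\infty\ge\kappa_1$. Given $h_T$, this is an average of $L$ i.i.d. variables with mean 1, whose conditional variance has expectation $C$. Therefore

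$$
\mathbb E\Big[\frac1B\Big]-1=\mathbb E\Big[\frac{(B-1)^2}B\Big]\le\frac{\mathbb E[(B-1)^2]}{\kappa_1}=\frac C{\kappa_1L}.
$$

∎
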